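\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Nearly Optimal Pooling for Neural Networks with a Shared Inner Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maiti, Michelle, and Yang \cite{MMY} approximate continuous functions of $d$ variables with $\OO(d)$ parameters by evaluating one inner network at every coordinate and keeping only a weighted average of the outputs. This pooled vector has $2d+1$ entries, whereas their lower bound on the width is $d$. We ask whether sharing the inner network forces the factor $2$, and show that it does not when the outer network may be multivariate. If the inner network reads one coordinate at a time, then $d+\lceil (d-1)/3\rceil$ entries suffice. If it reads $p$ coordinates at a time, then $d+d/p-1$ entries suffice and $d-p$ are necessary, so the minimum is $(1+o(1))d$ as $p$ and $d/p$ grow. With $\OO(p)$ further entries, fixed geometric weights and a single H\"older inner function represent every continuous function exactly. The choice of weights matters: for $p=1$, the weights $2^j$ require at least $\lfloor 3(d-1)/2\rfloor$ entries.
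\end{abstract}

\maketitle

\section{Introduction}

For certain activation functions, one fixed architecture approximates every continuous function on a cube as accurately as desired. Maiorov and Pinkus \cite{MP99} first proved this for a specially constructed sigmoid. Explicit examples followed in \cite{Y21, SYZ22}, among them the elementary universal activation function (EUAF). For discontinuous activations, the minimum number of hidden neurons is now known to be $d+1$ when $d\ge2$ \cite{CWW26}.

Our starting point is the network of \cite{MMY}, which lowers the $\OO(d^2)$ parameters of \cite{SYZ22} to $\OO(d)$. It uses a form of the Kolmogorov Superposition Theorem (KST) \cite{K57,K75} in which all coordinates share their inner functions. The rest of that network sees the input only through a weighted sum of the outputs of a single inner network.

We study this step, allowing the inner network to read $p$ coordinates at a time. Write $d=pN$ and $\bx=(x_1,\dots,x_N)$ with $x_j\in[0,1]^p$, and consider
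\begin{equation}\label{pool}
\phi(\bx)=G(P(\bx)),\qquad P(\bx):=\sum_{j=1}^N\lambda_j\psi(x_j),\qquad \psi:[0,1]^p\to\R^m,\quad \lambda_j\in\R .
\end{equation}
We call $m$ the \emph{pooled dimension}. In \cite{MMY}, $p=1$ and $m=2d+1$. If each $x_j$ had its own inner function, then $m=d$ would trivially suffice, which agrees with the lower bound $d$ on the width in \cite[Theorem 3.3]{MMY}. How much of the gap between $d$ and $2d+1$ is caused by sharing $\psi$? To isolate this cost, we let $G$ be a general function of $m$ variables. (When $G$ is a sum of univariate functions, Sternfeld's theorem \cite{S85} already forces $m\ge 2d+1$ for exact representation with a fixed inner map, for $d\ge2$, with or without sharing.)

The closest earlier results concern equal weights and symmetric targets, where \eqref{pool} is the Deep Sets model \cite{Z17}. There, $m=N$ is necessary and sufficient if $p=1$ \cite{W22}. For general $p$, the dimension $m=2d+1$ suffices \cite{DG22,A23}, and lower bounds are studied in \cite{SNS26}. For arbitrary targets, the weights must also record the order of the $x_j$. If they have distinct subset sums, the classical Prony argument shows that the powers $t,\dots,t^{2N-1}$ of each coordinate make $P$ injective, with $m=2d-p$. Recovery of generic inputs from fewer power sums is discussed in \cite{MSW21}, but uniform approximation has to handle all inputs. We know of no published upper bound below $2d-p$.

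We prove three results. First, EUAF networks of fixed size and of the form \eqref{pool} are dense in $C([0,1]^d)$ with
\[
m=d+N-1 \quad\text{for every } p,\qquad\qquad m=d+\lceil (d-1)/3\rceil\quad\text{for } p=1 .
\]
Second, at the cost of $\OO(p)$ further dimensions, we obtain an exact representation in which the weights and the inner function do not depend on the target, as in the KST. Third, we give one target that requires $m\ge d-p$ for all weights, and $m\ge\lfloor 3(d-1)/2\rfloor$ when $p=1$ and $\lambda_j=2^j$. These bounds determine the minimum pooled dimension up to a factor $1+\OO(1/p+1/N)$. They do not determine its leading constant for fixed $p$. For $p=1$, that constant lies between $1$ and $4/3$.

The upper bounds use the weights to separate scales. If the increments $\lambda_j(\psi(x_j)-\psi(y_j))$ are to cancel, then differently weighted blocks must move by very different distances. We make $\psi$ oscillate in independent directions at these distances, so that one function behaves like $N$ unrelated ones. Superposing ever faster oscillations is an idea of Nash \cite{N54}, and the cyclic reuse of coordinates across scales in our second result comes from Assouad's embedding theorem \cite{A83}. For $p=1$ we also construct three closed curves in $\R^4$ whose tangent vectors are always linearly independent.

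Section~\ref{sec:prelim} recalls the results we quote and constructs the oscillations. Section~\ref{sec:main} proves the two upper bounds and then the lower bound.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d=pN$ with $N\ge2$, and $|\cdot|$ is the Euclidean norm. An EUAF network is a feedforward network with the activation function
\[
\sigma(t):=\begin{cases}\left|t-2\lfloor\frac{t+1}{2}\rfloor\right|,& t\ge0,\\[2pt] \frac{t}{1+|t|},& t<0.\end{cases}
\]
We quote two theorems. The first extends to vector-valued targets by stacking one network for each component.

\begin{theorem}[{\cite[Theorems 1 and 6]{SYZ22}}]\label{EUAF}
EUAF networks with width $36n(2n+1)$ and depth $11$ are dense in $C([a,b]^n)$. For $n=1$, width $36$ and depth $5$ suffice.
\end{theorem}

\begin{theorem}[Borsuk--Ulam; see \cite{M03}]\label{BU}
If $m<n$, every continuous odd map from the unit sphere of an $n$-dimensional normed space to $\R^m$ has a zero.
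\end{theorem}

A finite family of smooth $\Z^p$-periodic maps $\gamma_k:\R^p\to\R^n$ is called \emph{independent} if, for all points $t_k\in\R^p$, the equation $\sum_kD\gamma_k(t_k)v_k=0$ forces every $v_k\in\R^p$ to vanish. By compactness, there is then $c>0$ such that
\begin{equation}\label{ind}
\Big|\sum_kD\gamma_k(t_k)v_k\Big|\ge c\sum_k|v_k|\qquad\text{for all } t_k,v_k .
\end{equation}
Let $V_k$ be the linear span of the values of $\gamma_k$. The family is \emph{strongly independent} if, for each index $l$, the maps $\gamma_k$ with $k\ne l$ are independent as maps into $\R^n/V_l$. In that case there is $c>0$ such that
\begin{equation}\label{strong}
\Big|a+\sum_{k\ne l}D\gamma_k(t_k)v_k\Big|\ge c\sum_{k\neq l}|v_k|\qquad\text{for all } l,\ t_k,\ v_k,\text{ and } a\in V_l .
\end{equation}

Three circles in orthogonal planes form an independent family in $\R^6$. The next lemma saves two dimensions. Its last step, which recovers a closed curve from its tangent directions, is a standard device of convex integration \cite{G86}. A related construction is Segre's closed space curve without parallel tangents \cite{S68}.

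\begin{lemma}\label{triple}
There is an independent family of three maps $\gamma_1,\gamma_2,\gamma_3:\R\to\R^4$.
\end{lemma}

\begin{proof}
We first construct compact path-connected sets $U_1,U_2,U_3\subset\R^4$, each containing $0$ in its convex hull, such that any three points $u_k\in U_k$ are linearly independent.

Let $e_1,e_2,e_3$ be the standard basis of $\R^3$ and $\one:=(1,1,1)$. Write $\med q$ and $\min q$ for the median and the minimum of the coordinates of $q\in\R^3$. Define a hexagon and a tripod by
\[
H:=\bigcup_{i\ne k}[e_i,-e_k],\qquad T:=\{\one-te_i:\ 0\le t\le3,\ 1\le i\le 3\}.
\]
For $l\in H$, $u\in T$, and $a,b\in\R$, we have $\med(al)=0$ and $\med(bu)=b$. As $l\ne0$, the vectors $l$ and $u$ are linearly independent. A \emph{representation} of $q\in\R^3$ is an identity
\[
q=al+bu\qquad\text{with } a\ge0,\ b\in\R,\ l\in H,\ u\in T .
\]
Since $H$ and $T$ are compact, the representations $(a,b,l,u)$ of a given $q$ form a compact set.

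Let $q_1:=(-5,2,1)$, and let $q_2,q_3$ be its cyclic shifts. Consider a representation of $q_1$ with $l=-e_i$. Then $q_1+ae_i=bu$ has two equal coordinates, so it is $(2,2,1)$, $(1,2,1)$, or $(-5,2,2)$. Dividing by the median gives $u=(1,1,\frac12)$, $(1,2,1)$, or $(-\frac52,1,1)$. Only the first of these lies in $T$. Thus $a=7$, $b=2$, and $\min u=\frac12$. The same holds for $q_2$ and $q_3$ by symmetry. By compactness, there is $\rho\in(0,1)$ such that every representation of $q_1$, $q_2$, or $q_3$ satisfies
\begin{equation}\label{near}
\dist(l,\{-e_1,-e_2,-e_3\})<\rho\quad\Longrightarrow\quad a\le8,\quad b>0,\quad b\min u\ge\tfrac12 .
\end{equation}

Put $\chi(l):=\max\{0,1-\rho^{-1}\dist(l,\{e_1,e_2,e_3\})\}$, and define
\[
h(l):=\chi(-l)-\chi(l),\qquad g(u):=-16\max\{0,\min u\}.
\]
The function $h$ is odd, $h\le1$, and $h(e_i)=-1$. Moreover, $h$ is positive only at distance less than $\rho$ from some $-e_i$. Call $ah(l)+bg(u)$ the \emph{height} of a representation. We make two observations.

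\emph{Every representation of $\one$ has height at most $-1$.} Write $u=\one-te_i$. Then $al=(1-b)\one+bte_i$ has median $1-b$, so $b=1$ and $al=te_i$. The height is therefore $-t-16\max\{0,1-t\}\le-1$.

\emph{Every representation of $q_k$ has height at most $0$.} If $bg(u)>0$, then $b<0$ and all coordinates of $u$ are positive. In that case $al=q_k-bu$ has two positive coordinates, contradicting $\med(al)=0$. Hence $bg(u)\le0$, which settles the case $h(l)\le0$. If $h(l)>0$, then \eqref{near} bounds the height by $8-16\cdot\frac12=0$.

Now let $U_1$ and $U_2$ be the graphs of $h$ over $H$ and of $g$ over $T$. Let $U_3$ be the union of the four segments joining $w:=(0,0,0,1)$ to
\[
(q_1,\tfrac13),\qquad(q_2,\tfrac13),\qquad(q_3,\tfrac13),\qquad(\one,-\tfrac12).
\]
Each set contains $0$ in its convex hull. Indeed, $U_1=-U_1$; the three points $(\one-3e_i,0)$ of $U_2$ sum to zero; and $\sum_k(q_k,\frac13)+2(\one,-\frac12)=0$.

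Take $u_1\in U_1$ and $u_2\in U_2$. Their projections to $\R^3$ are linearly independent, so their span is a plane that does not contain $w$. Since $U_1=-U_1$, every point $(q,z)$ of this plane comes from a representation of $q$ with height $z$. Each point of $U_3$ other than $w$ is a positive multiple of $(q_k,z)$ with $z\ge\frac13$, or of $(\one,z)$ with $z\ge-\frac12$. By the two observations, it is not in the plane. Thus the sets $U_k$ have the required properties.

By compactness, there is $\delta>0$ such that any three points within $\delta$ of $U_1,U_2,U_3$, respectively, are still linearly independent. Write $0$ as a convex combination of finitely many points of $U_k$. A continuous $1$-periodic loop in $U_k$ that rests at these points for nearly the corresponding fractions of time has a mean of norm less than $\delta/4$. Approximate it within $\delta/4$ by a smooth loop, and subtract the mean of the new loop. The result has mean zero and stays within $\delta$ of $U_k$. Let $\gamma_k$ be its primitive.
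\end{proof}

\begin{lemma}\label{families}
Let $K\ge1$.
\begin{enumerate}
\item[(i)] For every $p$, there are $K$ maps $\R^p\to\R^{(p+1)K}$ that are both independent and strongly independent.
\item[(ii)] For $p=1$, there are $K$ independent maps into $\R^{K+\lceil K/3\rceil}$, and $K$ strongly independent maps into $\R^{4\lceil K/3\rceil+6}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The torus $\R^p/\Z^p$ immerses in $\R^{p+1}$. For $p=1$, take a circle. Given an immersion $(g,h)$ into $\R^{p}\times\R$, translate it so that $h>0$; then $(g(t),h(t)\cos2\pi s,h(t)\sin2\pi s)$ immerses the next torus. Place $K$ copies of such an immersion in orthogonal subspaces.

(ii) Let $q:=\lceil K/3\rceil$, and place $q$ copies of the triple from Lemma~\ref{triple} in orthogonal copies of $\R^4$. This gives $3q$ independent maps into $\R^{4q}$. If we delete one map and pass to the quotient by one of its tangent vectors, the other maps remain independent. Doing so $3q-K$ times proves the first assertion.

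For the second, return to the $3q$ maps and add three orthogonal planes $E_1,E_2,E_3$. Give the $i$th member of every triple the additional component $(\cos2\pi t,\sin2\pi t)\in E_i$. Suppose that $\sum_{k\ne l}v_k\gamma_k'(t_k)\in V_l$. In each triple not containing $\gamma_l$, the coefficients vanish, as we see by projecting onto that triple's copy of $\R^4$. The two remaining maps use different planes $E_i$, and neither plane is the one used by $\gamma_l$. Projecting onto these planes shows that their coefficients vanish too. Any $K$ of the maps are therefore strongly independent.
\end{proof}

Below, $C$ and the constants implicit in $\OO(\cdot)$ within proofs depend only on $p$, $N$, and the chosen family. For a member $\gamma$ of the family, $\eta>0$, and $v=x-y$, the increment $\Delta:=\eta\,(\gamma(x/\eta)-\gamma(y/\eta))$ satisfies
\begin{equation}\label{taylor}
|\Delta|\le C\min\{|v|,\eta\},\qquad |\Delta-D\gamma(y/\eta)v|\le C|v|^2/\eta .
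\end{equation}

\section{Main results}\label{sec:main}

We begin with networks of fixed size in which all parameters, including the weights $\lambda_j$, may depend on the target and the accuracy.

\begin{theorem}\label{thm:approx}
Let $m=d+N-1$, or let $p=1$ and $m=d+\lceil(d-1)/3\rceil$. For every $f\in C([0,1]^d)$ and $\epsilon>0$, there are weights $\lambda_j>0$ and EUAF networks $\psi:\R^p\to\R^m$ and $G:\R^m\to\R$, with architectures depending only on $p$ and $m$, such that
\[
\Big|f(\bx)-G\Big(\sum_{j=1}^N\lambda_j\psi(x_j)\Big)\Big|<\epsilon\qquad\text{for all }\bx\in[0,1]^d .
\]
\end{theorem}

\begin{proof}
In both cases, Lemma~\ref{families} with $K=N-1$ gives independent maps $\gamma_2,\dots,\gamma_N:\R^p\to\R^{m-p}$. Choose $\delta\in(0,1)$ such that $|f(\bx)-f(\by)|<\epsilon/3$ whenever $\max_j|x_j-y_j|<\delta$. Let $R\ge2$ be large. Put $\lambda_1:=1$, and for $k=2,\dots,N$ set
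\[
\eta_k:=\frac{\delta}{R^N\lambda_{k-1}},\qquad\lambda_k:=\frac{R^{N+1}\lambda_{k-1}}{\eta_k}.
\]
The weights are increasing. Define
\[
W(t):=\sum_{k=2}^NR^k\eta_k\gamma_k(t/\eta_k),\qquad\psi_0(t):=(t,W(t)),\qquad P_0(\bx):=\sum_{j=1}^N\lambda_j\psi_0(x_j).
\]
We claim that, for $R$ large enough,
\begin{equation}\label{fibres}
P_0(\bx)=P_0(\by)\quad\Longrightarrow\quad\max_j|x_j-y_j|<\delta .
\end{equation}

Suppose that $\bx,\by$ violate \eqref{fibres}. Write
\[
v_j:=x_j-y_j,\qquad w_j:=\lambda_j(W(x_j)-W(y_j)),\qquad s_j:=\lambda_j|v_j|,\qquad s:=\max_js_j .
\]
Then $s\ge\delta$, $\sum_j\lambda_jv_j=0$, and $\sum_jw_j=0$. By \eqref{taylor}, the $k$th term of $W$ contributes at most $CR^ks_j$ to $w_j$. If $k>j$, its contribution is also at most $CR^N\lambda_{k-1}\eta_k=C\delta\le Cs$.

Let $i$ be the smallest index with $s_i\ge R^{-N}s$. The preceding bounds give $|w_j|\le Cs$ for $j<i$, and $|w_i|\le CR^is$. For $j>i$, we have
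\[
|v_j|\le\frac{R^Ns_i}{\lambda_j}\le\frac{\sqrt p\,R^N\lambda_{j-1}}{\lambda_j}=\frac{\sqrt p\,\eta_j}{R}.
\]
Applying the second estimate in \eqref{taylor} to the $j$th term of $W$, we obtain
\[
w_j=R^j\lambda_jD\gamma_j(y_j/\eta_j)v_j+\OO(R^{j-1}s_j+s),\qquad j>i .
\]
Since $\sum_jw_j=0$, inequality \eqref{ind} now yields
\[
c\sum_{j>i}R^js_j\le\frac CR\sum_{j>i}R^js_j+CR^is .
\]
For large $R$, this implies $s_j\le Cs/R$ for all $j>i$. The same bound holds for $j<i$ by the choice of $i$. It then holds for $j=i$ because $\sum_j\lambda_jv_j=0$. Thus $s\le Cs/R$, which is impossible when $R>C$. This proves \eqref{fibres}.

By \eqref{fibres} and compactness, there is $\rho>0$ such that $|P_0(\bx)-P_0(\by)|<\rho$ implies $\max_j|x_j-y_j|<\delta$. Cover the image of $P_0$ by finitely many open balls of radius $\rho$ with centers $P_0(\bx^\nu)$. Choose continuous functions $\chi_\nu\ge0$ on $\R^m$ that vanish outside these balls and sum to $1$ on the image. Then $G_0:=\sum_\nu f(\bx^\nu)\chi_\nu$ satisfies $|f-G_0\circ P_0|<\epsilon/3$.

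Finally, apply Theorem~\ref{EUAF} twice. Choose $G$ within $\epsilon/3$ of $G_0$ on a cube containing the $1$-neighborhood of the image of $P_0$. Choose $\psi$ so close to $\psi_0$ that the map $P$ in \eqref{pool} satisfies $|P-P_0|<1$ and $|G_0\circ P-G_0\circ P_0|<\epsilon/3$. The triangle inequality gives $|f-G\circ P|<\epsilon$.
\end{proof}

\begin{remark}
For $p=1$, the inner network has depth $5$ and width $36m\le48d+12$, compared with $72d+36$ in \cite{MMY}. The outer network is now multivariate. It may be replaced by the composition in \cite[Theorem 3.1]{MMY}, which keeps the total number of parameters at $\OO(d)$. The improvement is in the pooled dimension, and we claim no reduction of that total.
\end{remark}

In the KST, the weights and inner functions are chosen once for all targets. To achieve this, we need oscillations at infinitely many scales, and these must reuse finitely many directions. The next theorem shows that one spare member of the family is enough.

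\begin{theorem}\label{thm:exact}
Let $m=(p+1)(N+1)$, or let $p=1$ and $m=4\lceil(d+1)/3\rceil+6$. Let $0<\alpha<1$. For every sufficiently large $\Lambda$, there are an $\alpha$-H\"older function $\psi:[0,1]^p\to\R^m$ and $\kappa>0$ such that the map $P$ in \eqref{pool} with $\lambda_j=\Lambda^j$ satisfies
\begin{equation}\label{lowerlip}
|P(\bx)-P(\by)|\ge\kappa|\bx-\by|\qquad\text{for all }\bx,\by\in[0,1]^d .
\end{equation}
Consequently, every $f\in C([0,1]^d)$ can be written as
\[
f(\bx)=G\Big(\sum_{j=1}^N\Lambda^j\psi(x_j)\Big)
\]
with $G\in C(\R^m)$. If $f$ is Lipschitz, then $G$ can be chosen Lipschitz.
\end{theorem}

\begin{proof}
Lemma~\ref{families} gives strongly independent maps $\gamma_0,\dots,\gamma_N:\R^p\to\R^m$. We read the indices of $\gamma_n$ and $V_n$ modulo $N+1$. Let $R\ge2$ be large, depending only on this family. Put $Q:=\Lambda^{N/(N+1)}$, so that $\lambda_j=Q^{j(1+1/N)}$. We take $\Lambda$ so large that
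\[
Q>R^{6N}\qquad\text{and}\qquad(RQ)^\alpha<Q .
\]
With $\eta_n:=(RQ)^{-n}$, define
\[
\psi(t):=\sum_{n=0}^\infty R^n\eta_n\gamma_n(t/\eta_n)=\sum_{n=0}^\infty Q^{-n}\gamma_n\big((RQ)^nt\big).
\]
The $n$th term has $\alpha$-H\"older norm at most $CQ^{-n}(RQ)^{\alpha n}$, so $\psi$ is $\alpha$-H\"older. It suffices to prove \eqref{lowerlip} when $\bx\ne\by$ and all $v_j:=x_j-y_j$ satisfy $|v_j|\le1/R$, since we may afterwards replace $\psi(t)$ by $\psi(t/(R\sqrt p))$. Indices with $v_j=0$ contribute nothing and will be ignored.

\emph{The increment of one block.} Define the integer $n_j\ge0$ by $\eta_{n_j+1}<R|v_j|\le\eta_{n_j}$, and put $\omega_j:=R^{n_j}|v_j|$. Then
\begin{equation}\label{omega}
R^{-2}Q^{-n_j-1}<\omega_j\le R^{-1}Q^{-n_j}.
\end{equation}
Let $a_j\in V_{n_j+1}$ be the increment of the term of $\psi$ with index $n_j+1$. By \eqref{taylor},
\begin{equation}\label{expand}
\begin{gathered}
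\psi(x_j)-\psi(y_j)=R^{n_j}D\gamma_{n_j}(y_j/\eta_{n_j})v_j+a_j+\OO(\omega_j/R),\\
|a_j|\le C\min\{R\omega_j,\,Q^{-n_j-1}\}.
\end{gathered}
\end{equation}
Indeed, the terms with $n<n_j$ contribute $\OO(R^{n_j-1}|v_j|)$. The Taylor remainder for $n=n_j$ is $\OO(\omega_j|v_j|/\eta_{n_j})$. The terms with $n\ge n_j+2$ contribute $\OO(Q^{-n_j-2})$, which is $\OO(R^2\omega_j/Q)$ by \eqref{omega}. All three quantities are $\OO(\omega_j/R)$.

Let $s:=\max_j\lambda_j\omega_j$. Call $j$ \emph{active} if $\lambda_j\omega_j\ge R^{-2}s$. Call it \emph{critical} if it is active and $\omega_j\le RQ^{-n_j-1}$. By \eqref{expand}, an inactive index contributes $\OO(s/R)$ to $P(\bx)-P(\by)$. For an active index that is not critical, $\lambda_ja_j=\OO(s/R)$.

\emph{The active blocks use different members of the family.} Put $\vartheta:=\log_QR<1/(6N)$ and $\tau_j:=-\log_Q\omega_j$. From \eqref{omega} and the definitions, we get
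\begin{align}
n_j<\tau_j&<n_j+1+2\vartheta&&\text{for all }j,\label{t1}\\
|\tau_j-(n_j+1)|&\le2\vartheta&&\text{for critical }j,\label{t2}\\
\big|\tau_j-\tau_i-(j-i)(1+\tfrac1N)\big|&\le2\vartheta&&\text{for active }i,j.\label{t3}
\end{align}
At most one index is critical. Otherwise, \eqref{t2} and \eqref{t3} would put $(j-i)/N$ within $6\vartheta<1/N$ of an integer for some $i,j$ with $1\le j-i\le N-1$.

For active $i<j$, inequalities \eqref{t1} and \eqref{t3} give
\[
0<\tfrac1N-4\vartheta<n_j-n_i<N+1-\tfrac1N+4\vartheta<N+1 .
\]
Hence the numbers $n_j$ with $j$ active are distinct modulo $N+1$.

Suppose that $i$ is critical and $j\ne i$ is active. Using \eqref{t2} as well, we find
\begin{align*}
n_j-(n_i+1)&>\tfrac1N-6\vartheta>0&&\text{if }j>i,\\
(n_i+1)-n_j&<N+1-\tfrac1N+6\vartheta<N+1&&\text{if }j<i .
\end{align*}
Together with the previous display, this shows that $0<|n_i+1-n_j|<N+1$. The same is trivially true for $j=i$. So the residue $l$ of $n_i+1$ differs from the residues of all $n_j$ with $j$ active. If no index is critical, let $l$ be any residue with this property. One exists because at most $N$ indices are active.

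\emph{Conclusion.} In either case there is $a\in V_l$ such that
\[
P(\bx)-P(\by)=a+\sum_{j\text{ active}}D\gamma_{n_j}(y_j/\eta_{n_j})\big(\lambda_jR^{n_j}v_j\big)+\OO(s/R).
\]
By \eqref{strong}, the norm of this vector is at least $cs-Cs/R$. The constants $c$ and $C$ do not depend on $R$ or $Q$, so we may fix $R\ge2C/c$ at the outset. As $s\ge\max_j|v_j|$, this proves \eqref{lowerlip}.

The function $f\circ P^{-1}$ is continuous on the compact image of $P$, and it is Lipschitz if $f$ is. The Tietze or McShane extension theorem provides $G$.
\end{proof}

\begin{remark}
An inner function satisfying \eqref{lowerlip} cannot be differentiable at any interior point $t$. If it were, then $P(t+\lambda_2u,t-\lambda_1u,t,\dots,t)-P(t,\dots,t)=o(|u|)$. This is the argument used for equal weights in \cite{A23}. By Rademacher's theorem, Theorem~\ref{thm:exact} therefore fails for $\alpha=1$, whatever the value of $m$.
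\end{remark}

We turn to lower bounds, which hold for all continuous inner functions and arbitrary outer functions. Part (i) below is a routine application of Theorem~\ref{BU}. Part (ii) adapts the sphere of signed partitions from the Hobby--Rice theorem \cite{HR65}.

\begin{theorem}\label{thm:lower}
There is $f\in C([0,1]^d)$ such that $\sup|f-G\circ P|\ge\frac12$ for every continuous $\psi:[0,1]^p\to\R^m$ and every $G:\R^m\to\R$, in each of the following cases:
\begin{enumerate}
\item[(i)] the weights are arbitrary and $m<d-p$;
\item[(ii)] $p=1$, the set $\{1,\dots,d-1\}$ contains $\nu$ disjoint pairs $(i,j)$ with $\lambda_j=2\lambda_i$, and $m<d-1+\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Denote the scalar coordinates of $\bx$ by $\xi_1,\dots,\xi_d$. Choose continuous functions $\chi_k$ on $[0,1]$ with $\chi_k(k/d)=1$ and $\chi_k(l/d)=0$ for $l\in\{1,\dots,d\}\setminus\{k\}$. Set
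\[
f(\bx):=\sum_{k=1}^{d-p}\xi_k\chi_k(\xi_d).
\]
Let $P'$ be the sum of the first $N-1$ terms of $P$. It suffices to find $\bx',\by'\in[0,1]^{d-p}$ with $P'(\bx')=P'(\by')$ whose $k$th scalar coordinates differ by $1$ for some $k$. Indeed, append to both the same last block, with $\xi_d=k/d$. The resulting points have the same image under $P$, while their values under $f$ differ by $1$.

In case (i), apply Theorem~\ref{BU} to the odd map
\[
u\mapsto P'\Big(\frac{\one+u}2\Big)-P'\Big(\frac{\one-u}2\Big)
\]
on the boundary of $[-1,1]^{d-p}$, where $\one$ is now the vector of ones in $\R^{d-p}$.

In case (ii), assign to each pair $(i,j)$ a vector $u\in\R^3$ with $\|u\|_1\le1$. Put $t_0:=0$ and $t_k:=|u_1|+\dots+|u_k|$, and define
\[
\Phi_{ij}(u):=\lambda_i\sum_{k=1}^3\sign(u_k)\big(\psi(t_k)-\psi(t_{k-1})\big).
\]
This map is odd. It is continuous because the $k$th summand tends to zero with $u_k$. A vanishing $u_k$ may be given either sign. Up to an overall sign, the three signs then begin with a plus, and their minus signs are consecutive. As $\lambda_j=2\lambda_i$, there are $a,b\in[0,t_3]$ such that
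\[
\Phi_{ij}(u)=\pm\Big(\lambda_i\big(\psi(t_3)-\psi(0)\big)+\lambda_j\big(\psi(a)-\psi(b)\big)\Big).
\]
Thus $\Phi_{ij}(u)$ is the contribution of the indices $i,j$ to a difference $P'(\bx')-P'(\by')$ with $|x_i-y_i|=\|u\|_1$. To each unpaired index $i\le d-1$, assign a number $u\in[-1,1]$ and the vector $\lambda_i\sign(u)(\psi(|u|)-\psi(0))$. This is also such a contribution, with $|x_i-y_i|=|u|$.

Give $(\R^3)^\nu\times\R^{d-1-2\nu}$ the maximum of the $\ell^1$ norms of its three-dimensional and one-dimensional factors. The sum of all contributions is a continuous odd map from its unit sphere to $\R^m$. The space has dimension $d-1+\nu>m$, so Theorem~\ref{BU} gives a zero. At this zero some factor has norm $1$, which yields the required $\bx'$ and $\by'$.
\end{proof}

\begin{example}
Let $p=1$ and $\lambda_j=\Lambda^j$, so that $P$ is a multiple of an exponential moving average. For every sufficiently large $\Lambda$, Theorem~\ref{thm:exact} represents all continuous functions exactly with $m\le\frac43d+10$. For $\Lambda=2$, the weights still have distinct subset sums, so $m=2d-1$ suffices. However, Theorem~\ref{thm:lower}(ii) applies with $\nu=\lfloor(d-1)/2\rfloor$, and even approximation requires $m\ge\lfloor\frac32(d-1)\rfloor$. When $d>72$, base $2$ therefore needs strictly more dimensions than every sufficiently large base.
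\end{example}

Let $m_{\min}$ be the least pooled dimension for which the conclusion of Theorem~\ref{thm:approx} holds. Theorems~\ref{thm:approx} and~\ref{thm:lower} give
\[
\Big(1-\frac1N\Big)d\le m_{\min}<\Big(1+\frac1p\Big)d .
\]
So sharing the inner network has asymptotically no cost in pooled dimension when the blocks are long and numerous. For $p=1$ we have proved only $d-1\le m_{\min}\le d+\lceil(d-1)/3\rceil$. By the proof of Theorem~\ref{thm:approx}, independent families of $K$ closed curves in dimension $K+o(K)$ would give $m_{\min}=(1+o(1))d$ in that case too. We do not know whether such families exist.

\begin{thebibliography}{99}

\bibitem{A23} T.~Amir, S.~J.~Gortler, I.~Avni, R.~Ravina, and N.~Dym, \emph{Neural injective functions for multisets, measures and graphs via a finite witness theorem}, NeurIPS 2023, arXiv:2306.06529.

\bibitem{A83} P.~Assouad, \emph{Plongements lipschitziens dans $\R^n$}, Bull. Soc. Math. France \textbf{111} (1983), 429--448.

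\bibitem{CWW26} Z.~Cheng, L.-L.~Wang, and Z.~Wang, \emph{Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity}, arXiv:2609.35628.

\bibitem{DG22} N.~Dym and S.~J.~Gortler, \emph{Low dimensional invariant embeddings for universal geometric learning}, arXiv:2205.02956.

\bibitem{G86} M.~Gromov, \emph{Partial Differential Relations}, Springer, 1986.

\bibitem{HR65} C.~R.~Hobby and J.~R.~Rice, \emph{A moment problem in $L_1$ approximation}, Proc. Amer. Math. Soc. \textbf{16} (1965), 665--670.

\bibitem{K75} J.-P.~Kahane, \emph{Sur le th\'eor\`eme de superposition de Kolmogorov}, J. Approx. Theory \textbf{13} (1975), 229--234.

\bibitem{K57} A.~N.~Kolmogorov, \emph{On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition}, Dokl. Akad. Nauk SSSR \textbf{114} (1957), 953--956.

\bibitem{MP99} V.~Maiorov and A.~Pinkus, \emph{Lower bounds for approximation by MLP neural networks}, Neurocomputing \textbf{25} (1999), 81--91.

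\bibitem{MMY} A.~Maiti, M.~Michelle, and H.~Yang, \emph{Optimal neural network approximation for high-dimensional continuous functions}, arXiv:2409.02363.

\bibitem{M03} J.~Matou\v{s}ek, \emph{Using the Borsuk--Ulam Theorem}, Springer, 2003.

\bibitem{MSW21} H.~Mel\'anov\'a, B.~Sturmfels, and R.~Winter, \emph{Recovery from power sums}, arXiv:2106.13981.

\bibitem{N54} J.~Nash, \emph{$C^1$ isometric imbeddings}, Ann. of Math. \textbf{60} (1954), 383--396.

\bibitem{S68} B.~Segre, \emph{Sulle coppie di tangenti fra loro parallele relative ad una curva chiusa sghemba}, in Hommage au Professeur Lucien Godeaux, Louvain, 1968, 141--167.

\bibitem{S85} Y.~Sternfeld, \emph{Dimension, superposition of functions and separation of points, in compact metric spaces}, Israel J. Math. \textbf{50} (1985), 13--53.

\bibitem{SNS26} A.~Syed, A.~Nambiar, and J.~W.~Siegel, \emph{Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling}, arXiv:2605.08377.

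\bibitem{W22} E.~Wagstaff, F.~B.~Fuchs, M.~Engelcke, M.~A.~Osborne, and I.~Posner, \emph{Universal approximation of functions on sets}, J. Mach. Learn. Res. \textbf{23} (2022), arXiv:2107.01959.

\bibitem{Y21} D.~Yarotsky, \emph{Elementary superexpressive activations}, ICML 2021.

\bibitem{Z17} M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov, and A.~Smola, \emph{Deep Sets}, NeurIPS 2017.

\bibitem{SYZ22} S.~Zhang, Z.~Shen, and H.~Yang, \emph{Deep network approximation: achieving arbitrary accuracy with fixed number of neurons}, J. Mach. Learn. Res. \textbf{23} (2022), no.~276.

\end{thebibliography}

\end{document}
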